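# Ordinal Complementarities Do Not Guarantee Convergence of Learning in Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We disprove the conjecture that fictitious play converges in games with ordinal strategic complementarities (quasi-supermodular games), and we show that no genericity assumption repairs it. **First**, we give an explicit $5\times5$ game with an attracting cycle: **(i)** the cycle persists on an open set of games and an open set of initial beliefs; **(ii)** these games include price competition with log-supermodular demand; **(iii)** both current and time-averaged strategies stay bounded away from Nash equilibrium. Convergence was known up to size $4\times4$. **Second**, we show that with many players, *every* smooth, increasing, non-affine transformation of payoffs turns some supermodular game into one where learning robustly fails. Both results apply to fictitious play in discrete and continuous time, replicator dynamics, Hedge, and optimistic follow-the-regularized-leader. In the pricing games, EXP3 also fails with positive probability from its default initialization.

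## 1 Introduction

Games with strategic complementarities are a basic model in multi-agent learning, covering coordination, technology adoption and price competition. In these games a higher action by one player makes higher actions more attractive to the others. The cardinal form of this property is *supermodularity* [19]. The ordinal form, *quasi-supermodularity*, only restricts how each player ranks their actions. It already guarantees pure equilibria and monotone best responses [20], and it is the form needed in pricing models where only the logarithm of profit is supermodular [19].

A long-standing conjecture says that these rankings also force natural learning rules, fictitious play in particular, to converge. Biggar and Shames [10] trace it to Milgrom and Roberts [19]. It has been proved for two-player games of size $3\times m$ and $4\times4$, and for two-player games with diminishing returns [5, 6]. A general convergence proof for games with strategic complementarities was published [13] and then shown to be flawed [7]. This paper establishes that

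> *learning can cycle forever on an open set of games that rank all outcomes exactly as a supermodular game does.*

Earlier work leaves two questions. **First**, the positive results restrict the size or the curvature of the game, and it was unclear whether this is necessary, even for generic games and initial conditions. **Second**, the general convergence theorems for smoothed learning [3, 14] use cardinal supermodularity, and it was unclear how much payoff distortion convergence can tolerate. We contribute the following.

- **(i)** We construct a symmetric $5\times5$ quasi-supermodular game in which every approximately greedy learning process, started near an explicit prior, is trapped away from equilibrium (Theorem 1). The same holds on an open set of log-supermodular Bertrand games (Proposition 1).
- **(ii)** For every smooth increasing non-affine $\varphi$, we construct a supermodular game $G$ with two actions per player such that $\varphi\circ G$ has such a trap (Theorem 2).
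- **(iii)** We derive non-convergence of standard algorithms, including under bandit feedback and from uniform initial play (Corollary 1 and Proposition 2).

## 2 Settings

We consider finite games with $n$ players, totally ordered action sets, and payoffs $u_i$ extended to mixed strategies by expectation. For actions $a<a'$ of player $i$, consider the difference
$$u_i(a',a_{-i})-u_i(a,a_{-i}).$$
The game is **supermodular** if every such difference is nondecreasing in $a_{-i}$. It is **quasi-supermodular** if the *sign* of every such difference is nondecreasing. It is **log-supermodular** if payoffs are positive and the game $(\log u_i)_i$ is supermodular. Log-supermodular games are quasi-supermodular.

For a vector $v$ and a mixed strategy $x$, write
$$g(v,x)=\max_a v(a)-\langle v,x\rangle,\qquad \operatorname{sp}(v)=\max_a v(a)-\min_a v(a).$$
Note that $|g(v,x)-g(v',x)|\le\operatorname{sp}(v-v')$. The Nash gap of a mixed profile is $\operatorname{Gap}(x)=\max_i g(u_i(\cdot,x_{-i}),x_i)$. It vanishes exactly at Nash equilibria.

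A *play* is a measurable path $x(t)$, $t\ge0$, of mixed profiles. Discrete rounds correspond to unit intervals. Its average strategies and average payoff vectors are
$$\bar x_i(t)=\frac1t\int_0^t x_i(s)\,ds,\qquad v_i(t)=\frac1t\int_0^t u_i(\cdot,x_{-i}(s))\,ds .$$
The play has *prior $\nu$ of weight $t_0$* if $x(t)=\nu$ on $[0,t_0)$. It is **$\delta$-greedy from $t_0$** if
$$g(v_i(t),x_i(t))\le\delta\qquad\text{for all } i \text{ and all } t\ge t_0 .$$
This is a fixed-tolerance version of weakened fictitious play [18] and of mean-based learning [11]. A play is *exact* if the inequality holds with $\delta=0$ for almost every $t\ge t_0$. Exact plays are continuous-time fictitious play.

Two games are **$\delta$-close** if their payoffs differ by at most $\delta$ after adding to each $u_i$ a function of $a_{-i}$. Such additions do not affect $g$. Hence a $\delta$-greedy play of one game is $3\delta$-greedy in the other, and their Nash gaps differ by at most $2\delta$.

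**Definition 1 (Robust trap).** A mixed profile $\mu$ is a *robust trap* of a game if there are $\delta,\gamma>0$ with the following property. In every $\delta$-close game and for every $t_0>0$, every play that has a prior of weight $t_0$ within distance $\delta$ of $\mu$, and is $\delta$-greedy from $t_0$, satisfies
$$\liminf_{t\to\infty}\operatorname{Gap}(x(t))\ge\gamma\qquad\text{and}\qquad\liminf_{t\to\infty}\operatorname{Gap}(\bar x(t))\ge\gamma. \tag{1}$$

Having a robust trap is an open property of games. It is preserved when all payoffs are multiplied by a positive constant.

**Algorithms.** Each player keeps a score vector $S$. Step sizes satisfy $\eta_\ell>0$ and $\ell\eta_\ell\to\infty$, where $\ell$ is the round.

- *Fictitious play (FP)* plays a maximizer of $S$, with arbitrary tie-breaking.
- *Follow-the-regularized-leader (FTRL)* maximizes $\langle S,x\rangle-h(x)/\eta_\ell$, where $h$ is continuous on the simplex. Hedge is the case $x=\operatorname{softmax}(\eta_\ell S)$. Replicator dynamics is Hedge in continuous time with step size one. Optimistic FTRL counts the latest payoff vector twice.
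- With *exact feedback* the player adds $u_i(\cdot,x_{-i})$ to $S$. With *sampled feedback* it adds $u_i(\cdot,a_{-i})$ for the realized actions.
- *EXP3* [2] mixes Hedge with uniform exploration of weight $\ell^{-\beta}$, where $0<\beta<1/2$. It adds $u_i(a)/x_i(a_i)$ to the score of the action it played.

**Previous results.** Adaptive learning under complementarities is eventually confined between the smallest and largest equilibria [19, 20]. Similarly, mean-based algorithms approach the correlated rationalizable actions, which gives convergence to or near equilibrium in several Bertrand models [8]. Neither result decides what happens between distinct equilibria.

For two-player supermodular games, FP converges under diminishing returns and a tie-breaking rule [16], and in size $3\times3$ [12]. For nondegenerate two-player quasi-supermodular games, Berger proved convergence under diminishing returns [5, 6] and, in continuous time, in sizes $3\times m$ and $4\times4$ [5]. He also gave a $4\times5$ game with a cycle of improving moves. Such a cycle is not yet a counterexample, because learning need not follow it. Stochastic fictitious play with fixed smoothing converges in strictly supermodular games [3, 14]. What preferences alone can predict about learning is studied more broadly in [1, 10].

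## 3 The Limitations of Payoff Order in Predicting Convergence

### 3.1 A Five-Action Game Has Ordinal Complementarities

**Example 1.** Both players have actions $1,\dots,5$. A player choosing $a$ against $b$ receives $A(a,b)$, where
$$A=\begin{bmatrix}
10^{-6}&10^{-4}&1&-1&-1\\
0&0&0&0&0\\
-4&3\cdot10^{-4}&3&3&3\\
-5&0&0&0&100\\
-6&2\cdot10^{-4}&2&2&102
\end{bmatrix}.$$

Write $A(a,b)=w_b\,G(a,b)$ with $w=(10^{-6},10^{-4},1,1,1)$. In the five columns of $G$, the vectors of consecutive row differences satisfy, coordinatewise,
$$(-1,\,-4\cdot10^6,\,-10^6,\,-10^6)\le(-1,3,-3,2)\le(-1,3,-3,2)\le(1,3,-3,2)\le(1,3,97,2).\tag{2}$$
Thus $G$ is supermodular. Positive column weights preserve signs, so Example 1 is quasi-supermodular. It is also arbitrarily close to pricing games in which $a$ is a price and $F$ is demand.

**Proposition 1.** *For every $\delta>0$ there is a nonempty open set of $5\times5$ games, all $\delta$-close to Example 1, with the following properties. Each payoff matrix has the form $a\cdot F(a,b)$ and has no ties within a column. The function $F$ is positive, strictly decreasing in $a$, strictly increasing in $b$, and strictly log-supermodular. All payoffs can be made to exceed any given number.*

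### 3.2 Its Cycle Has an Exit at Every Step

The best responses to actions $1,2,3,4,5$ are $1,3,3,3,5$. Hence $(1,1)$, $(3,3)$ and $(5,5)$ are strict equilibria, and two alternating best responses reach one of them from any profile. The game also has the following cycle of strictly improving moves:
$$(2,1)\to(2,5)\to(4,5)\to(4,3)\to(1,3)\to(1,2)\to(5,2)\to(5,4)\to(3,4)\to(3,1)\to(2,1).\tag{3}$$
The second half is the first half with the players exchanged.

Shapley's classical cycle [21] has no improving exit, and cycles of that kind are always stable [9]. In contrast, every profile in (3) is one improving move away from a strict equilibrium. The stability of (3) must therefore come from the sizes of the payoffs.

## 4 Robust Non-Convergence under Ordinal Complementarities

### 4.1 Five Actions Suffice for Two Players

**Intuition.** At $(2,1)$, player 2 faces the tiny second column and takes a very long time to switch. Meanwhile player 1 accumulates the first column, which overwhelms almost all of their earlier scores. The exception is the lead of action 2 over action 1. It shrinks at rate $10^{-6}$, too slowly for play to exit to $(1,1)$. Each half of the cycle thus resets one player's scores to a nearly fixed shape, and this corrects perturbations.

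**Main two-player result.** Let
$$\mu_1=\frac{(10000,\ 0,\ 1497,\ 0,\ 504)}{12001},\qquad \mu_2=\frac{(858,\ 10000,\ 0,\ 1143,\ 0)}{12001}.$$

**Theorem 1 (Attracting cycle).** *The profile $(\mu_1,\mu_2)$ is a robust trap of Example 1. Moreover, the trapped plays have averages that do not converge, and they give each profile in (3) probability at least $0.99$ at arbitrarily late times.*

By Proposition 1, continuous-time FP therefore fails on an open set of nondegenerate quasi-supermodular games, from an open set of initial beliefs. In view of [5], $5\times5$ is the smallest square size at which this can happen.

**Proof idea.** As is classical for FP cycles [17, 21], we compute a linear return map. Let
$$D(y)=\big(\max_a (Ay)(a)\big)\mathbf 1-Ay$$
be the vector of deficits against a mixed strategy $y$. Let $\Sigma$ be the compact set of pairs $(y_1,y_2)$ for which there is $s\in[1,2]$ with
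$$\begin{gathered}sD(y_2)=(p_1,0,0,p_4,p_5),\qquad sD(y_1)=(0,q_2,q_3,q_4,1),\\ p_1,p_4,p_5,q_2,q_4\in[0.05,\,1],\qquad q_3\in[5,6].\end{gathered}\tag{4}$$

**First**, exact play maps $\Sigma$ strictly inside its mirror image.

**Lemma 1 (Exact half-turn).** *Let a play of Example 1 be exact from $t_0$, with $\bar x(t_0)\in\Sigma$. Up to a null set of times, it follows the first five profiles of (3), each for longer than $t_0$. It then switches to $(1,2)$ at a time $T\in[5940\,t_0,\,12110\,t_0]$. The pair $(\bar x_2(T),\bar x_1(T))$ lies in $\Sigma$, with $s$ and all parameters in (4) interior to their intervals.*

**Second**, these strict inequalities leave room for error.

**Lemma 2 (Perturbed half-turn).** *There is $c>0$ with the following property. If a play of Example 1 is $c$-greedy from $t_0$ and $\bar x(t_0)$ is within distance $c$ of $\Sigma$, then for some $T\in[5000\,t_0,\,13000\,t_0]$:*

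- **(a)** *$(\bar x_2(T),\bar x_1(T))\in\Sigma$;*
- **(b)** *each of the first five profiles of (3) has probability at least $0.99$ on a subset of $[t_0,T]$ of measure at least $t_0$;*
- **(c)** *$\operatorname{Gap}(x(t))\ge c$ and $\|D(\bar x_i(t))\|_\infty\ge c$ for $i=1,2$ and all $t\in[t_0,T]$.*

**Third**, we iterate Lemma 2. Every action keeps a fixed share of the average while some action keeps a fixed deficit, which bounds the Nash gap from below.

### 4.2 Every Non-Affine Transformation Can Break Convergence

Example 1 distorts a supermodular game by large factors. With more players, any nonlinearity is enough.

**Theorem 2 (No safe transformation).** *Let $\varphi$ be strictly increasing, continuously differentiable and not affine on an open interval. There is a finite supermodular game $G$, with two actions per player and payoffs in that interval, such that the game $(\varphi\circ G_i)_i$ has a robust trap.*

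Diminishing returns is vacuous with two actions. So Theorem 2 also shows that the convergence theorems of [5, 6] under diminishing returns do not extend to arbitrarily many players.

**Proof idea.** Players sit on a long ring and want to copy their predecessor. An arc playing $+1$ and an arc playing $-1$ then chase each other around the ring. Such fronts are known as long transients in rings of neurons [22]. We use the varying slope of $\varphi$ to slow the leading front and speed up the trailing one, so that they never meet.

### 4.3 Standard Learning Algorithms Fall into the Trap

Time averages of regularized learning are known to follow perturbed best-response dynamics [15]. Since Definition 1 tolerates such perturbations, both theorems carry over.

**Corollary 1.** *Consider a game with a robust trap $\mu$.*

- **(i)** *With exact feedback, let each player use FP, FTRL or optimistic FTRL, with simultaneous or alternating updates. Then (1) holds for a nonempty open set of initial scores. It also holds for replicator dynamics from a nonempty open set of initial strategies.*
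- **(ii)** *For Hedge with sampled feedback and zero initial scores, (1) holds with positive probability.*
- **(iii)** *The same is true for EXP3, provided that $\min u_i\ge k_i\operatorname{sp}(u_i(\cdot,\mu_{-i}))$, where $k_i$ is the number of actions of player $i$.*

The proviso in (iii) holds for the pricing games of Proposition 1 when their payoffs are taken large. With two more actions, the failure occurs deterministically from the default start.

**Proposition 2.** *For every $\eta>0$ there is a nonempty open set of $7\times7$ quasi-supermodular games with the following property. With exact feedback and uniform play in the first round, both FP and Hedge with step size $\eta$ satisfy (1) for some $\gamma>0$.*

## 5 Discussions

**Checking the example.** The calculation behind Theorem 1 consists of five linear steps, tabulated in Appendix A. No simulation is used.

**Scope.** Our games are not supermodular, so the results are consistent with [3, 14]. The constants $\delta$ and $\gamma$ come from compactness and are very small, and we give no lower bound on the probabilities in Corollary 1. The pricing games have several equilibria, and their profits are not single-peaked in own price. They show that substitutability and log-supermodular demand alone do not make pricing algorithms converge. They do not show failure for a particular parametric demand such as logit.

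## 6 Conclusions and Future Work

Ordinal complementarities give monotone best responses and pure equilibria, but they do not give convergence of learners that respond to cumulative payoffs. Three questions remain: the sizes $4\times m$ with $m\ge5$; whether single-peaked payoffs can replace diminishing returns for two players; and whether Theorem 2 holds with two players and many actions.

## A Proofs of the Main Results

### Proof of Proposition 1

For $\theta>0$, put $G'(a,b)=G(a,b)+\theta ab$ and $w'_b=w_b(1+\theta b)$. Fix $\theta$ so small that $|w'_bG'(a,b)-A(a,b)|<\delta$ and $G'$ has no ties within a column. Define
$$U(a,b)=w'_b\,(C+G'(a,b)),\qquad F(a,b)=U(a,b)/a .$$
For every $C$, the symmetric game $U$ is $\delta$-close to Example 1, with slack. By (2),
$$(C+G'(a+1,b+1))(C+G'(a,b))-(C+G'(a+1,b))(C+G'(a,b+1))\ge C\theta-O(1).$$
So $U$ and $F$ are strictly log-supermodular for large $C$.

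As $C\to\infty$, we have $F(a,b)/C\to w'_b/a$. This limit is positive, strictly decreasing in $a$ and strictly increasing in $b$. Hence all required properties hold for large $C$. They are strict inequalities, so they persist under small perturbations of both payoff matrices. ∎

### Proof of Lemma 1

Rescaling time preserves averages and exactness, so assume $t_0=s$, with $s$ as in (4). Let $d_i(t)=tD(\bar x_{-i}(t))$ be the cumulative deficits of player $i$. Call an action a *leader* if its deficit is zero. Initially,
$$d_1=(p_1,0,0,p_4,p_5),\qquad d_2=(0,q_2,q_3,q_4,1).$$

**First part: when play is forced.** While a player has a unique leader $a$ and the opponent has a unique leader $b$, both play their leaders almost everywhere. The deficit of action $a'$ then changes at rate $A(a,b)-A(a',b)$.

Suppose instead that one player has two leaders and the opponent has a unique leader $b$. By continuity the opponent plays $b$ for a while longer. If the two leaders have different payoffs against $b$, the better one immediately becomes the unique leader. Play is therefore determined as long as all ties are of this kind. In particular, it starts at $(2,1)$.

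**Second part: the five phases.** The rates are as follows.

| Phase | Profile | Rate of $d_1$ | Rate of $d_2$ | Ends when |
|---|---|---|---|---|
| 1 | $(2,1)$ | $(-10^{-6},0,4,5,6)$ | $10^{-4}(0,1,-2,1,-1)$ | $d_2(5)=0$ |
| 2 | $(2,5)$ | $(1,0,-3,-100,-102)$ | $10^{-4}(1,2,-1,2,0)$ | $d_1(4)=0$ |
| 3 | $(4,5)$ | $(101,100,97,0,-2)$ | $(3,2,-1,2,0)$ | $d_2(3)=0$ |
| 4 | $(4,3)$ | $(-1,0,-3,0,-2)$ | $(4,3,0,3,1)$ | $d_1(1)=0$ |
| 5 | $(1,3)$ | $(0,1,-2,1,-1)$ | $(-4-10^{-6},-4,0,1,2)$ | $d_2(2)=0$ |

With $r=\tau_2/10^4$ and $z=1+2r+2\tau_3$, the durations are
$$\tau_1=10^4,\quad \tau_2=500+\frac{p_4}{100},\quad \tau_3=q_3-2-r,\quad \tau_4=p_1-0.01+\tau_2+101\tau_3,\quad \tau_5=\frac{q_2+z+3\tau_4}{4}.$$
Put $B=40000-3\tau_2$ and $E=10^4+p_5-p_4-2\tau_2$. The deficits at the end of each phase are as follows.

| Phase | $d_1$ | $d_2$ |
|---|---|---|
| 1 | $(p_1-0.01,\ 0,\ 40000,\ 50000+p_4,\ 60000+p_5)$ | $(0,\ q_2+1,\ q_3-2,\ q_4+1,\ 0)$ |
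| 2 | $(p_1-0.01+\tau_2,\ 0,\ B,\ 0,\ E)$ | $(r,\ q_2+1+2r,\ \tau_3,\ q_4+1+2r,\ 0)$ |
| 3 | $(\tau_4,\ 100\tau_3,\ B+97\tau_3,\ 0,\ E-2\tau_3)$ | $(r+3\tau_3,\ q_2+z,\ 0,\ q_4+z,\ 0)$ |
| 4 | $(0,\ 100\tau_3,\ B+97\tau_3-3\tau_4,\ 0,\ E-2\tau_3-2\tau_4)$ | $(r+3\tau_3+4\tau_4,\ 4\tau_5,\ 0,\ q_4-q_2+4\tau_5,\ \tau_4)$ |
| 5 | $(0,\ Q_2,\ Q_3,\ Q_4,\ Q_5)$ | $(P_1,\ 0,\ 0,\ P_4,\ P_5)$ |

The bounds in (4) give, in order,
$$\tau_2\in[500,501],\quad r\in[0.05,0.06],\quad \tau_3\in[2.9,4],\quad z=2q_3-3\in[7,9],$$
$$\tau_4\in[790,910],\quad \tau_5\in[590,690],\quad B\in[38497,38500],\quad E\in[8997,9001].$$
The entries of the last row are therefore
$$\begin{aligned}
Q_2&=100\tau_3+\tau_5\in[880,1090], & P_1&=\tau_3+\tau_4-r-q_2-1-10^{-6}\tau_5\in[790,920],\\
Q_3&=B+97\tau_3-3\tau_4-2\tau_5\in[34600,35400], & P_4&=q_4-q_2+5\tau_5\in[2900,3500],\\
Q_4&=\tau_5\in[590,690], & P_5&=\tau_4+2\tau_5\in[1970,2290],\\
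Q_5&=E-2\tau_3-2\tau_4-\tau_5\in[6400,6900].
\end{aligned}$$
Every deficit not displayed as $0$ is strictly positive. Deficits are affine within a phase, so no other action becomes a leader. Each phase ends in a tie of the kind treated in the first part. Hence play follows the tables and then moves to $(1,2)$.

**Third part: the return.** The final time $T=s+\tau_1+\dots+\tau_5$ lies in $[11880,12110]$. Since $s\in[1,2]$, this gives the stated range of $T/t_0$. Dividing by $Q_5$, we obtain
$$1<\frac{T}{Q_5}<2,\qquad 5<\frac{Q_3}{Q_5}<6,\qquad 0.05<\frac{P_1}{Q_5},\frac{P_4}{Q_5},\frac{P_5}{Q_5},\frac{Q_2}{Q_5},\frac{Q_4}{Q_5}<1 .$$
These are the conditions (4) for $(\bar x_2(T),\bar x_1(T))$, with $s$ replaced by $T/Q_5$. ∎

### Proof of Lemma 2

Suppose that for each $k$ a play $x^k$ violates the claim with $c=1/k$. Rescale so that $t_0=1$. By Lemma 3 in Appendix B, a subsequence converges on $[0,14000]$ to a play $x$ that is exact from time $1$, and the averages converge uniformly on $[1,14000]$. Since $\Sigma$ is closed, $\bar x(1)\in\Sigma$. Let $T$ be the time given by Lemma 1 for $x$. We show that (a), (b) and (c) hold for all large $k$, which is a contradiction.

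**First part: (a).** The function $(A\bar x_1(t))(2)-(A\bar x_1(t))(3)$ changes sign strictly at $T$. So its counterpart for $x^k$ has a zero $T_k$, with $T_k\to T$. At time $T$, all other actions of player 2 trail strictly, player 1 has the unique leader $1$, and all parameters are interior to their intervals. These conditions persist at $T_k$. Thus (a) holds with $T_k\in[5000,13000]$.

**Second part: (b).** On a phase where $x$ plays $(a,b)$, weak convergence gives
$$\int\big(2-x^k_1(t)(a)-x^k_2(t)(b)\big)\,dt\to0 .$$
The integrand is nonnegative, so $x^k$ converges in measure to $(a,b)$ on that phase. Each phase is longer than $1$, and $T_k\to T$. This gives (b).

**Third part: (c).** Along $x$, each player has at most two leaders throughout $[1,T]$. So $\|D(\bar x_i(t))\|_\infty$ has a positive minimum there, and uniform convergence gives the bound on deficits.

Now suppose $\operatorname{Gap}(x^k(t_k))<1/k$ for infinitely many $k$, with $t_k\in[1,T_k]$. Pass to limits $t_k\to t\in[1,T]$ and $x^k(t_k)\to y$. Then $y$ is a Nash equilibrium. By greediness, it is supported on the leaders of $x$ at time $t$. So $y$ is either a profile of (3) or a proper mixture of two consecutive profiles. In the first case the next move of (3) is a strict improvement. In the second case the mixing player is not indifferent. Both cases contradict equilibrium. ∎

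### Proof of Theorem 1

**First part: $(\mu_1,\mu_2)\in\Sigma$.** Direct multiplication gives
$$12001\,A\mu_2=(-1141.999142,\ 0,\ 0,\ -4290,\ -2860),$$
$$12001\,A\mu_1=(993.01,\ 0,\ -33997,\ 400,\ -5598).$$
Take $s=12001/6591.01\approx1.82$. Then (4) holds, with $(p_1,p_4,p_5)\approx(0.17,0.65,0.43)$ and $(q_2,q_3,q_4)\approx(0.15,5.31,0.09)$.

**Second part: iteration.** Take $c$ from Lemma 2, and put
$$\rho=0.99/13000^3,\qquad \delta=\rho c/4,\qquad \gamma=\rho c/2 .$$
Any play as in Definition 1 is $c$-greedy in Example 1, and $\bar x(t_0)$ is within distance $c$ of $\Sigma$. Apply Lemma 2 repeatedly, exchanging the players each time. This gives times $t_0<t_1<\cdots$ with $t_{k+1}/t_k\in[5000,13000]$.

For $k\ge1$, the averages $\bar x(t_k)$ alternate between $\Sigma$ and its mirror image. These sets are compact and disjoint, so the averages do not converge. Part (b) gives the recurrence of all ten profiles.

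**Third part: Nash gaps.** Let $t\in[t_k,t_{k+1}]$ with $k\ge2$. In a half-turn, one player uses actions $2,4,1$ and the other uses $1,5,3$. By (b), during $[t_{k-2},t_k]$ each player puts total weight at least $0.99\,t_{k-2}$ on each action. Since $t\le13000^3\,t_{k-2}$, every entry of $\bar x_i(t)$ is at least $\rho$.

By (c), in Example 1 we have
$$\operatorname{Gap}(\bar x(t))\ge\langle\bar x_1(t),D(\bar x_2(t))\rangle\ge\rho c,\qquad \operatorname{Gap}(x(t))\ge c .$$
Passing to a $\delta$-close game loses at most $2\delta$, which proves (1). ∎

### Proof of Theorem 2

Fix $\varepsilon\in(0,0.1]$ and a large integer $W\ge5$, and put $m=1000W$. The players are the integers modulo $2m$, their actions are $\pm1$, and their payoffs are
$$R_i(a)=a_i\,(a_{i-1}-\varepsilon a_{i+m}).$$
We first show that $R$ has a robust trap when $W$ is large enough in terms of $\varepsilon$.

Identify a mixed strategy with its mean $\sigma_i\in[-1,1]$, and put $y_i=\bar\sigma_{i-1}-\varepsilon\bar\sigma_{i+m}$. Then $|y_i|\le1.1$, and a play is $\delta$-greedy exactly when $|y_i|-\sigma_iy_i\le\delta$. In logarithmic time $s=\log(t/t_0)$,
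$$\dot y_i=\sigma_{i-1}-\varepsilon\sigma_{i+m}-y_i .\tag{5}$$
Let $\mathcal K$ be the compact set of $\bar\sigma\in[-1,1]^{2m}$ for which there are integers $P,Q$ with $|P-Q|\le100W$ and
$$y_i\ge0.1\ \text{ for } Q-m<i<P,\qquad y_i\le-0.1\ \text{ for } P<i<Q+m .\tag{6}$$
Player $P$ marks a rising front, and player $Q+m$ marks a falling front. We claim that every exact play starting in $\mathcal K$ lies in the interior of $\mathcal K$, relative to the cube, for all $s\in[W,2W]$.

**First part: motion of the fronts.** In an exact play, $\sigma_i=\operatorname{sign}y_i$ almost everywhere on $\{y_i\neq0\}$. By (5), while $y_{i-1}\ne0$, the value $y_i$ relaxes toward a target with the sign of $y_{i-1}$ and with magnitude in $[0.9,1.1]$. So signs change only at the two fronts, one player after another. If a front player starts at zero or already has its predecessor's sign, count it as flipping at time $0$.

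A *step* is the time from one flip to the next at the same front. Solving (5) gives three bounds.

- Each step, and the wait for the first flip, takes at most $\log(2/0.9)<1$.
- Each step takes at least $\log(1.2/1.1)>1/12$.
- After time $3$, a player whose predecessor is still ahead of the front has $|y_i|>0.8$. Steps starting then take at least $\log(1.9/1.1)>1/2$.

Each front thus advances fewer than $30W$ positions by time $2W$. The arcs are longer than $800W$, so the fronts do not meet.

Fix $s\in[W,2W]$, and let $j$ be the last player flipped by the rising front. A player who flipped at least $1/4$ time units ago has $y_i\ge0.9(1-e^{-1/4})>0.1$. This covers all players flipped before $j$. If it also covers $j$, put $P'=j+1$. Otherwise $y_{j+1}\le1.1-1.9e^{-1/4}<-0.1$, and we put $P'=j$. Define $Q'+m$ in the same way for the falling front. Players that no front has reached have $|y_i|>0.8$. Hence (6) holds strictly with $P',Q'$, and both $P'-P$ and $Q'-Q$ lie in $[0,30W]$.

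**Second part: the fronts stay nearly opposite.** If $|P-Q|\le50W$, then $|P'-Q'|\le80W$.

Suppose $P-Q>50W$. The players met by the rising front have antipodes in $[P+m,P+m+30W]$. Those met by the falling front have antipodes in $[Q,Q+30W]$. All these antipodes lie in the positive arc, out of reach of the falling front, so they play $+1$ throughout.

Ahead of the rising front, therefore, $y_i=-(1+\varepsilon)+O(e^{-s})$, and the target becomes $1-\varepsilon$ when the predecessor flips. Ahead of the falling front, $y_i=1-\varepsilon+O(e^{-s})$, and the target becomes $-(1+\varepsilon)$. A step starting at time $s$ takes, respectively,
$$\log\frac2{1-\varepsilon}+O(e^{-s})\qquad\text{and}\qquad\log\frac2{1+\varepsilon}+O(e^{-s}).$$
Steps start at least $1/12$ apart, so the errors sum to an absolute constant. Consequently,
$$(Q'-Q)-(P'-P)=s\left(\frac1{\log\frac2{1+\varepsilon}}-\frac1{\log\frac2{1-\varepsilon}}\right)+O(1).$$
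This is positive for all $s\in[W,2W]$ once $W$ is large. Hence $20W\le P'-Q'\le100W$. The case $Q-P>50W$ follows by shifting indices by $m$ and reversing signs. This proves the claim.

**Third part: robustness.** For small $\delta$, every $\delta$-greedy play that starts in $\mathcal K$ lies in $\mathcal K$ for all $s\in[W,2W]$. Otherwise Lemma 3 would give an exact play contradicting the claim. By iteration, the averages lie in $\mathcal K$ for all $s\ge W$. The pure profile $\mu$ in which players $1,\dots,m$ choose $+1$ and the others choose $-1$ lies in the interior of $\mathcal K$, with $P=Q=m+1$.

The only equilibria of $R$ are $\sigma\equiv1$, $\sigma\equiv-1$ and $\sigma\equiv0$. Indeed, if some $|\sigma_i|>\varepsilon$, its sign is copied around the whole ring. Otherwise all players mix and are indifferent, so $\sigma_{i-1}=\varepsilon\sigma_{i+m}$ for all $i$, which forces $\sigma=0$.

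At these equilibria all $y_i$ are equal, so none lies in $\mathcal K$. If $\delta\le0.01$ and the averages lie in $\mathcal K$, the current profile has some $\sigma_i\ge0.9$ and some $\sigma_j\le-0.9$. Thus both the averages and the current profiles stay in fixed compact sets containing no equilibrium, and their Nash gaps are bounded below. Decreasing $\delta$ extends this to $\delta$-close games. So $\mu$ is a robust trap of $R$.

**Fourth part: realizing $R$ through $\varphi$.** The function $\varphi'$ is continuous, nonnegative and nonconstant, so its range contains an interval of positive numbers. Choose $\lambda>0$, $\varepsilon\in(0,0.1]$ and points $c(1),c(-1)$ with $\varphi'(c(\pm1))=\lambda(1\mp\varepsilon)$. For small $\theta>0$, let
$$G_i(a)=\theta\,a_ia_{i-1}+c(a_{i-1}a_{i+m}).$$
The last term does not depend on $a_i$, so $G$ is supermodular. As $\theta\to0$,
$$\frac{\varphi(G_i(a))-\varphi(c(a_{i-1}a_{i+m}))}{\theta\lambda}\ \longrightarrow\ a_ia_{i-1}(1-\varepsilon a_{i-1}a_{i+m})=R_i(a).$$
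So a positive multiple of $\varphi\circ G$ is arbitrarily close to $R$. It has a robust trap for small $\theta$, and hence so does $\varphi\circ G$. ∎

### Proof of Corollary 1

Write $v_i^*=u_i(\cdot,\mu_{-i})$. We verify conditions (7) and (8) of Lemma 4 in Appendix B.

**First part: exact feedback.** Place round $\ell\ge1$ on the interval $[t_0+\ell-1,\,t_0+\ell)$. Comparing the FTRL objective with its value at a best pure action gives
$$g(S,x)\le(\max h-\min h)/\eta_\ell=o(\ell).$$
For FP, $g(S,x)=0$. So (7) holds in all rounds when $t_0$ is large.

Choose any initial scores with $\operatorname{sp}(S_i-t_0v_i^*)<\delta t_0/4$. This is an open set, and for FP it contains the scores of all priors of weight $t_0$ near $\mu$. Discrete time, alternation and optimism each change the scores by a bounded vector. So (8) also holds for large $t_0$.

The same argument applies in continuous time. Since softmax is an open map onto the interior of the simplex, it gives an open set of initial strategies for replicator dynamics.

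**Second part: reaching the trap.** For (ii) and (iii), place round $\ell$ on $[\ell-1,\ell)$. Every finite sequence of action profiles has positive probability. We construct one after which $\operatorname{sp}(S_i-t_0v_i^*)=o(t_0)$ for all $i$. For Hedge, take profiles whose empirical frequencies tend to the product distribution $\mu$.

For EXP3, let $e=S_i-\ell v_i^*$ after $\ell$ rounds, and let the next action $a$ of player $i$ minimize $e$. The update adds $\xi\mathbf 1_a-v_i^*$ to $e$, where $\min u_i\le\xi=O((\ell+1)^\beta)$. Let $\Pi$ subtract the mean of a vector, and put $M=\operatorname{mean}(e)-\min e\ge0$. Then
$$\langle\Pi e,\mathbf 1_a\rangle=-M,\qquad -\langle\Pi e,v_i^*\rangle=-\langle e-(\min e)\mathbf 1,\ \Pi v_i^*\rangle\le k_iM\operatorname{sp}(v_i^*).$$
By the proviso in (iii), the cross term in the update of $\|\Pi e\|_2^2$ is nonpositive. After $t_0$ rounds, therefore, $\|\Pi e\|_2^2=O(t_0^{1+2\beta})=o(t_0^2)$.

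**Third part: staying there.** Condition on this history. Each later score increment equals $u_i(\cdot,x_{-i})$ plus a martingale difference of size $O(\ell^\beta)$, where we take $\beta=0$ for Hedge. Let $Z_\ell$ be any coordinate of the sum of these differences since round $t_0$. The Hájek–Rényi–Chow inequality states that
$$\Pr\Big(\sup_{\ell>t_0}\frac{|Z_\ell|}{\ell}\ge\alpha\Big)\le\frac1{\alpha^2}\sum_{\ell>t_0}\frac{\mathbb E(Z_\ell-Z_{\ell-1})^2}{\ell^2}.$$
For $\alpha=\delta/16$, the right side is $O(t_0^{2\beta-1})$. By a union bound, (8) holds with conditional probability at least $1/2$ when $t_0$ is large.

On this event $\operatorname{sp}(S_i)=O(\ell)$. The softmax contributes at most $(\log k_i)/\eta_\ell$ to $g(S_i,x_i)$, and the exploration of EXP3 contributes $O(\ell^{1-\beta})$. Both are $o(\ell)$, so (7) holds for large $t_0$. ∎

### Proof of Proposition 2

Take a game $(A_1,A_2)$ from Proposition 1 that has the robust trap $\mu$, with constants $\delta,\gamma$. Fix $t_0$ large in terms of this game and $\eta$. Add actions $0$ and $6$. For $a\in\{1,\dots,5\}$, define
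$$A_i(a,6)=Na,\qquad A_i(a,0)=7t_0\,(A_i\mu_{-i})(a)-\sum_{b=1}^5A_i(a,b)-Na .$$
Choose $N>0$ so large that column $0$ is strictly decreasing in $a$. Let $L$ bound the absolute payoffs defined so far. Give rows $0$ and $6$ the constant payoffs $-H$ and $-H-1$, where $H>L$.

Comparisons involving a new row have constant sign. Comparisons between old rows gain a negative first entry and a positive last entry. So the game is quasi-supermodular without ties, and so are all nearby games.

After one uniform round, the scores of actions $1,\dots,5$ equal $t_0A_i\mu_{-i}$. Start the second round at time $t_0$. From then on, the new actions have total probability at most $\kappa=2e^{-\eta(H-L)}$ under Hedge, and probability zero under FP.

Condition the strategies on $\{1,\dots,5\}$. With respect to the scores of these actions they satisfy $g\le(\log5)/\eta$, which gives (7). The error in (8) is a bounded discretization term plus $O(\kappa Lt)$. For large $H$, Lemma 4 therefore applies to the conditioned play in the $5\times5$ game.

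Removing the conditioning changes Nash gaps by $O(\kappa H)$, which is below $\gamma/4$ for large $H$. Finally, perturbing all payoffs by at most $\alpha$ adds $O(\alpha t)$ to the error in (8) and $O(\alpha)$ to the gaps. So (1) holds with $\gamma/2$ on a neighborhood of this game. ∎

## B Supporting Results

The first lemma is a standard closure property of differential inclusions; compare [4].

**Lemma 3 (Limits of greedy plays).** *Suppose each $u_i(\cdot,x_{-i})$ is an affine function of $x_{-i}$, as in two-player games and in the game $R$. Let $x^k$ be $\delta_k$-greedy from time $1$, with $\delta_k\to0$, and let $T>1$. Then a subsequence converges weakly in $L^2[0,T]$ to a play $x$ that is exact on $[1,T]$. Along it, $\bar x^k\to\bar x$ uniformly on $[1,T]$.*

*Proof.* Plays form a closed, bounded, convex subset of $L^2[0,T]$, so a subsequence has a weak limit $x$ that is a play. The averages converge pointwise and are uniformly Lipschitz on $[1,T]$, so they converge uniformly. The same then holds for $v_i^k(t)=u_i(\cdot,\bar x^k_{-i}(t))$. Since $g$ is affine in its second argument,
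$$\int_1^T g(v_i(t),x_i(t))\,dt=\lim_{k\to\infty}\int_1^T g(v_i^k(t),x_i^k(t))\,dt=0 .$$
The integrand is nonnegative, so it vanishes almost everywhere. ∎

**Lemma 4 (From scores to greedy plays).** *Let $\mu$ be a robust trap with constants $\delta,\gamma$. Suppose there are vectors $S_i(t)$ such that, for all $i$ and all $t\ge t_0$,*
$$g(S_i(t),x_i(t))\le\delta t/2,\tag{7}$$
$$\operatorname{sp}\Big(S_i(t)-t_0\,u_i(\cdot,\mu_{-i})-\int_{t_0}^tu_i(\cdot,x_{-i}(s))\,ds\Big)\le\delta t/2.\tag{8}$$
*Then (1) holds.*

*Proof.* Replace the play on $[0,t_0)$ by $\mu$. For the new play, (8) says that $\operatorname{sp}(S_i(t)-t\,v_i(t))\le\delta t/2$. Together with (7), this makes it $\delta$-greedy from $t_0$, so it satisfies (1). The replacement changes the averages by $O(t_0/t)$ and leaves later strategies unchanged. Hence the original play satisfies (1) as well. ∎
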